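\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}[prop]{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]

\newcommand{\eps}{\varepsilon}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\rev}{\mathrm{rev}}

\title{Learning substitutable languages from random sentences:
sample size and computation time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the cost of learning a substitutable context-free language
from random sentences without overgeneralizing. For a source with $s$
rules, the optimal sample size is $s^2/\eps$ up to logarithmic factors,
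and no learner runs in polynomial time if learning with errors is hard.
\end{abstract}

\section{Introduction}

A language is substitutable when two expressions that share one context
share all their contexts. Clark and Eyraud \cite{CE07} showed that
context-free languages with this property can be identified in the limit
from positive examples, with polynomial update time, as the reversible
languages of \cite{Angluin82} can. This is a basic result of
distributional learning, but it does not say how many \emph{random}
sentences are needed, a gap recalled recently in \cite{Parley26}.

The closest work is \cite{Clark06}, whose setting we adopt. The sentences
come from a probabilistic grammar, and the learner has to cover most of
their distribution without leaving the language. The guarantees proved
there, for unambiguous non-terminally separated (NTS) grammars, and in
\cite{Luque10,SY16} for other classes, depend on the probabilities of
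individual strings or contexts. These can be exponentially small in the
size of the grammar, as they are for the uniform law on $\{0,1\}^m$. To
our knowledge, it was not known whether substitutable languages can be
learned at a cost depending on the size of the grammar alone.

We settle this question, for the sample size and for the running time.
\begin{itemize}
\item For any source with $s$ rules, $\widetilde{O}(s^2/\eps)$ sentences
are enough to find a grammar that generates only correct sentences and
misses a mass at most $\eps$ (Proposition~\ref{prop:upper}). The source
may be ambiguous, its rule probabilities are arbitrary, and a small
fraction of the sample may be corrupted.
\item Every learner needs $\Omega(s^2/\eps)$ sentences
(Proposition~\ref{prop:lower}).
\item Under the learning with errors assumption, no polynomial time
learner covers even a non-negligible mass, already with a dictionary of
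three words (Proposition~\ref{prop:lwe}).
\end{itemize}
The classical hardness results for automata \cite{KV94,KMRRSS94} impose
neither substitutability nor reversibility, and do not give the last
statement. The first one exhibits a class of recursive languages in which
a sample of polynomial size overcomes the conflict between hallucination
and loss of coverage studied in \cite{KMV25}.

\section{Definition of the learning problem}

Let $D$ be a finite dictionary. A context is a pair $c = (l,r)$ of
possibly empty strings, and we write $c[u] = lur$. Two strings
$u, v \in D^+$ \emph{share a context} in $L \subset D^+$ when $c[u]$ and
$c[v]$ both belong to $L$ for some $c$. They are \emph{congruent},
written $u \equiv v$, when $c[u] \in L \iff c[v] \in L$ for every $c$.
Congruence is an equivalence relation, and it is compatible with
concatenation.

\begin{dfn}
A language $L \subset D^+$ is substitutable when any two non-empty
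strings that share a context in $L$ are congruent.
\end{dfn}

Our grammars are in Chomsky normal form. They have a start symbol $S$ and
rules $A \to BB'$ or $A \to a$, where $a \in D$. The language generated
by $G$ is $L(G)$.

\begin{dfn}
A source is a grammar $G$ together with, for each non-terminal, a
probability distribution on its rules, such that the derivation from $S$
is almost surely finite. We write $P$ for the law of the sentence derived
from $S$, and $P_A$ for the law of the string derived from $A$.
\end{dfn}

The learner knows $D$ and an upper bound $s \geq |D|$ on the number of
rules of $G$. It receives $n$ independent sentences with law $P$, without
their derivations. It is promised that $L(G)$ is included in an unknown
substitutable language $L$.

\begin{dfn}
The learner succeeds with accuracy $\eps$ when its output defines a
language $\widehat{L}$ such that
\[
\widehat{L} \subset L \qquad \text{and} \qquad
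P(\widehat{L}) \geq 1 - \eps .
\]
\end{dfn}

In all our lower bounds for sources, $L = L(G)$, and $\widehat{L}$ does
not have to be context-free.

\section{Likely sets of sentences as certificates}

A sample of polynomial size may contain no useful pair of strings with a
common context. A set of probability close to one, on the other hand,
always contains enough such pairs to justify all the frequent rules of
the source. Our learner looks for them in the languages of the small
grammars that fit the sample.

\begin{dfn}
A set $K \subset D^+$ certifies a grammar $H$ when a context $c_A$ can be
attached to each non-terminal $A$ of $H$, the context $c_S$ being empty,
in such a way that
\begin{itemize}
\item for each rule $A \to BB'$ there are $u, v, w \in D^+$ and a context
$c$ with
\begin{equation}
\label{eq:cert}
c_B[u], \quad c_{B'}[v], \quad c_A[w], \quad c[w], \quad c[uv] \quad \in K;
\end{equation}
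\item for each rule $A \to a$ there are $w \in D^+$ and a context $c$
such that $c_A[w]$, $c[w]$ and $c[a]$ belong to $K$.
\end{itemize}
\end{dfn}

Given $\eps \in (0,1)$, let $\eta$ be the largest number of the form
$2^{-j}$, $j \geq 1$, for which
\begin{equation}
\label{eq:theta}
\theta := 6 \eta \bigl( 2 + \log(1/\eta) \bigr) \leq \frac{\eps}{4s}.
\end{equation}
Thus $\eta \leq \eps/48$, and $1/\eta$ is of order
$(s/\eps) \log(2s/\eps)$.

\begin{prop}
\label{prop:upper}
There are an algorithm and an absolute constant $C$ with the following
properties. Consider a source with at most $s$ rules, whose language is
included in a substitutable language $L$. Draw $n$ independent sentences
from it, and let an adversary replace at most $\eta n/8$ of them. From
the resulting sample, the algorithm computes a grammar $H$ with at most
$s$ rules, and $L(H) \subset L$ in all cases. If moreover
$\delta \in (0,1)$ and
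\begin{equation}
\label{eq:n}
n \geq C \, \frac{s}{\eps} \, \log \Bigl( \frac{2s}{\eps} \Bigr)
\Bigl( s \log(2s) + \log \frac{1}{\delta} \Bigr),
\end{equation}
then $P(L(H)) \geq 1 - \eps$ with probability at least $1 - \delta$.
\end{prop}

\begin{proof}
We first check that certificates can be trusted. This follows the
soundness argument of \cite{CE07}.

\begin{lemma}
\label{lem:sound}
If $K$ certifies $H$ and is included in a substitutable language $L$,
then $L(H) \subset L$.
\end{lemma}

\begin{proof}
We show by induction on the derivation that $c_A[x] \in L$ whenever $A$
derives $x$ in $H$. Taking $A = S$ will give the lemma.

If the derivation is $A \to a$, then $a$ and $w$ share the context $c$.
Hence $a \equiv w$, and $c_A[a] \in L$ because $c_A[w] \in L$.

Otherwise it begins with a rule $A \to BB'$, and $x = u'v'$, where $B$
derives $u'$ and $B'$ derives $v'$. Take $u, v, w, c$ as in
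\eqref{eq:cert}. By induction $u'$ and $u$ share the context $c_B$, and
$v'$ and $v$ share $c_{B'}$. Since $uv$ and $w$ share $c$, we get
$x = u'v' \equiv uv \equiv w$, and again $c_A[x] \in L$.
\end{proof}

For a rule $\rho$ of the source, let $p_\rho$ be the probability that the
derivation of a sentence uses $\rho$ at least once. Let $G_\theta$ be the
grammar made of the rules for which $p_\rho \geq \theta$. By a union
bound,
\begin{equation}
\label{eq:mass}
P \bigl( L(G_\theta) \bigr) \geq 1 - s\theta \geq 1 - \eps/4 .
\end{equation}
The next lemma is the main step. It is a majority argument in the spirit
of the self-correction of homomorphisms \cite{BLR93}, and it assumes no
structure on $K$.

\begin{lemma}
\label{lem:major}
Every set $K \subset D^+$ such that $P(K) \geq 1 - \eta$ certifies
$G_\theta$.
\end{lemma}

\begin{proof}
Order the nodes of a derivation tree as in the leftmost derivation. Fix a
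rule $\rho$ of $G_\theta$, with left-hand side $A$, and let $\pi$ be the
probability of choosing $\rho$ when rewriting $A$.

Let $\Gamma$ be the set of derivation trees from $S$ that are complete
except at one leaf, labelled $A$, and in which no node preceding this
leaf uses $\rho$. For $\gamma \in \Gamma$, let $\omega(\gamma)$ be the
product of the probabilities of its rules, and let $c_\gamma$ be the
context formed by its words on each side of that leaf. Cutting a tree at
the first use of $\rho$ shows that
$\sum_{\gamma \in \Gamma} \pi \, \omega(\gamma) = p_\rho$. Draw $\gamma$
with probability $\pi \, \omega(\gamma)/p_\rho$ and put $c = c_\gamma$.

Suppose that $\rho$ is $A \to BB'$, and draw $u \sim P_B$ and
$v \sim P_{B'}$, independently of each other and of $c$. Then $c[uv]$ has
the law of a sentence conditioned on the use of $\rho$, so that
\begin{equation}
\label{eq:keep}
\PP \bigl( c[uv] \notin K \bigr) \leq \eta / p_\rho \leq 1/6 .
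\end{equation}
When $\rho$ is $A \to a$, the same bound holds for $c[a]$.

Let us now fill the same context with an independent string $w \sim P_A$.
Consider a random derivation tree with sentence $X$, and let $N$ be the
number of its nodes labelled $A$ that are not strictly preceded by a use
of $\rho$. Choosing $\gamma \in \Gamma$ and a derivation tree from $A$
amounts to choosing a complete tree and one of these $N$ nodes. Therefore
\[
p_\rho \, \PP \bigl( c[w] \notin K \bigr)
= \EE \bigl[ \pi N \, \mathbf{1}(X \notin K) \bigr].
\]
Given the nodes that precede it, each node labelled $A$ uses $\rho$ with
probability $\pi$. Hence $\PP(N > j) \leq (1-\pi)^j$ for every integer
$j \geq 0$, and for $z \geq 0$,
\[
\PP(\pi N > z) \leq (1-\pi)^{\lfloor z/\pi \rfloor} \leq e^{1-z}.
\]
Since also $\PP(X \notin K) \leq \eta$, we obtain
\begin{equation}
\label{eq:swap}
\PP \bigl( c[w] \notin K \bigr)
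\leq \frac{1}{p_\rho} \int_0^\infty \min \{ \eta, e^{1-z} \} \, dz
= \frac{\eta \bigl( 2 + \log(1/\eta) \bigr)}{p_\rho} \leq \frac16 .
\end{equation}

We can now choose, for each non-terminal $A$ of $G_\theta$, a fixed
context $c_A$ such that
\begin{equation}
\label{eq:cA}
P_A \bigl( \{ x : c_A[x] \notin K \} \bigr) \leq 1/6 .
\end{equation}
For $A = S$ we take the empty context. If $A$ is another left-hand side,
a suitable value of $c$ in \eqref{eq:swap} works. If $A$ appears only on
right-hand sides, we fix in \eqref{eq:keep} suitable values of $c$ and of
the string derived from the other child.

Finally, take a rule $A \to BB'$ of $G_\theta$ and draw $c, u, v, w$ as
above. By \eqref{eq:keep}, \eqref{eq:swap} and \eqref{eq:cA}, each of the
five conditions in \eqref{eq:cert} fails with probability at most $1/6$.
Some outcome therefore satisfies all of them. A rule $A \to a$ is treated
in the same way, with three conditions.
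\end{proof}

Let us describe the algorithm. A \emph{candidate} is a grammar over $D$
with at most $s$ rules, whose non-terminals belong to a fixed set of $s$
symbols containing $S$. There are at most
$(s^3+s^2+1)^s \leq (2s)^{3s}$ candidates, and up to a renaming $G$ and
$G_\theta$ are among them. Let $\ell$ be the largest length in the
sample. For a candidate $G'$, let $K(G')$ be the set of sentences of
$L(G')$ of length at most $\ell$.
\begin{enumerate}
\item Call a candidate \emph{plausible} when it generates all the
sentences of the sample except at most $\eta n/8$.
\item Call a candidate \emph{admissible} when it is certified by $K(G')$
for every plausible $G'$.
\item Output an admissible candidate $H$ that generates as many sentences
of the sample as possible.
\end{enumerate}
These steps are effective because the sets $K(G')$ are finite. The
grammar with no rule is admissible, so that an output exists. The grammar
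$G$ is always plausible and $K(G) \subset L$. Lemma~\ref{lem:sound} then
gives $L(H) \subset L$.

It remains to bound the mass of $L(H)$, which we do by counting
hypotheses as in \cite{BEHW87}. Call $1 - P(L(G'))$ the error of $G'$.
Let $\ell_0$ be the smallest integer such that
$\PP(|X| > \ell_0) \leq \eta/2$, so that $\PP(|X| \geq \ell_0) > \eta/2$.
Consider the following properties of the sample before its corruption.
\begin{itemize}
\item[(a)] More than $\eta n/4$ sentences have length at least $\ell_0$.
\item[(b)] Each candidate with error above $\eta/2$ misses more than
$\eta n/4$ sentences.
\item[(c)] The grammar $G_\theta$ misses at most $\eps n/3$ sentences.
\item[(d)] Each candidate with error above $\eps$ misses more than
$\eps n/2$ sentences.
\end{itemize}
By \eqref{eq:mass} and the multiplicative Chernoff bounds, one of them
fails with probability at most
$\bigl( 2 + 2(2s)^{3s} \bigr) e^{-\eta n/C'}$, for an absolute constant
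$C'$. Under \eqref{eq:n}, this is at most $\delta$.

Assume that all four hold. By (a), $\ell \geq \ell_0$. A plausible $G'$
misses at most $\eta n/4$ of the original sentences, so that by (b) its
error is at most $\eta/2$. Thus $P(K(G')) \geq 1 - \eta$, and
Lemma~\ref{lem:major} shows that $G_\theta$ is admissible. By (c) and the
choice of $H$, the number of original sentences missed by $H$ is at most
$\eps n/3 + \eta n/4 \leq \eps n/2$. By (d), its error is at most $\eps$.
\end{proof}

Remark that the lengths of the sentences play no role in the sample size,
and that their mean may be infinite. The algorithm never has to decide
whether a grammar generates a substitutable language. Since candidates
and certificates have polynomial size, it runs in space polynomial in $s$
and in the total length of the sample.

The proof also gives exact identification. If $L = L(G)$ and
$p_\rho \geq \theta$ for every rule, then with probability at least
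$1-\delta$ the union of the languages of the admissible candidates is
equal to $L$.

\section{Hard examples}

\subsection{Links with reversible automata}

Call a finite automaton \emph{reversible} when it has one initial state
and one final state, and each letter acts on the states as a partial
injection. These are the zero-reversible automata of \cite{Angluin82}. We
always discard the states that lie on no accepting path. If $xy$ and
$x'y$ are both accepted, then $x$ and $x'$ lead to the same state. The
accepted language $R$ therefore satisfies
\begin{equation}
\label{eq:rev}
xy, \; xy', \; x'y \in R \quad \Longrightarrow \quad x'y' \in R .
\end{equation}
Let $\#$ be a new letter, and let $x^{\rev}$ be the string $x$ read
backwards. Put $M(x) = x \, \# \, x^{\rev}$.

\begin{lemma}
\label{lem:mirror}
Let $R$ be accepted by a reversible automaton with $T$ transitions. Then
$M(R)$ is substitutable. Give positive weights to the transitions, let
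the weight of $x \in R$ be the product of the weights along its path, and
assume that the total weight of $R$ is finite. Then there is a source
with at most $3T+1$ rules, whose language is $M(R)$, and under which the
probability of $M(x)$ is proportional to the weight of $x$.
\end{lemma}

\begin{proof}
Let $u$ and $v$ share the context $(l,r)$ in $M(R)$. If $\#$ occurs in
$l$ or $r$, the context contains a whole half of the sentence, and
$u = v$. Otherwise both $u$ and $v$ contain $\#$, and by symmetry we may
assume that $|l| \leq |r|$. There are then strings $z, y, y'$ such that
\[
r = (lz)^{\rev}, \qquad u = z M(y), \qquad v = z M(y'), \qquad
lzy, \; lzy' \in R .
\]
Any context of $u$ is of the form $\bigl( l', (l'z)^{\rev} \bigr)$ with
$l'zy \in R$. By \eqref{eq:rev}, $l'zy' \in R$, so that it is also a
context of $v$. Exchanging $u$ and $v$ shows that they are congruent.

For the second part we use the usual normalization of weights
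\cite{Chi99}. Let $Z_A$ be the total weight of the paths from the state
$A$ to the final state $F$, the empty path being included when $A = F$.
Take the states as non-terminals, and the initial state as start symbol.
A transition from $A$ to $B$, with letter $a$ and weight $\omega$, gives
the rule $A \to aBa$, with probability $\omega Z_B/Z_A$. Add the rule
$F \to \#$, with probability $1/Z_F$. The factors $Z$ telescope along a
derivation, which gives the announced law. The Chomsky normal form takes
two rules for each transition and one for each letter.
\end{proof}

\subsection{Hidden permutations and the sample size}

One might expect the rate $s/\eps$, since a grammar is described by
$O(s \log s)$ bits. The second factor $s$ appears because a source can
have of the order of $s$ rare branches. Any one of them could hide a
constraint of size of order $s$, and each has to be examined separately.

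\begin{prop}
\label{prop:lower}
Let $s$ be large enough and $\eps \in (0,1/4)$. Suppose that a learner
using $n$ sentences succeeds with accuracy $\eps$, with probability at
least $9/10$, for every source with at most $s$ rules whose language is
substitutable. Then
\[
n \geq \frac{s^2}{80000 \, \eps}.
\]
\end{prop}

\begin{proof}
Choose a prime $q \in [s/50, s/25]$ and a primitive root $g$ modulo $q$.
For each permutation $\sigma$ of $\ZZ_q$, let the letters $1, 2, 3$ act
on $\ZZ_q$ by
\[
z \mapsto z+1, \qquad z \mapsto gz, \qquad z \mapsto \sigma(z).
\]
Let $R_\sigma \subset \{1,2,3\}^*$ be the set of strings that send $0$ to
$0$. For $\lambda \in (0,1)$, let $\mu(x) = (1-\lambda)(\lambda/3)^{|x|}$,
a probability measure on $\{1,2,3\}^*$, and let
$\mu_\sigma = \mu(\,\cdot \mid R_\sigma)$.

\begin{lemma}
\label{lem:chi}
If $q$ is large enough and $\lambda$ is close enough to $1$, then
$\mu(R_\sigma) < 1/2$ for all $\sigma$, and for all $k \leq q/2$ the total
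variation distance between $\mu^{\otimes k}$ and
$\nu_k = \frac{1}{q!} \sum_\sigma \mu_\sigma^{\otimes k}$ is at most
$1/10$.
\end{lemma}

\begin{proof}
When the letters act transitively by permutations on a finite set,
uniform letters drive an irreducible Markov chain whose invariant law is
uniform. Its law at an independent geometric time of parameter
$1-\lambda$ tends to the uniform law as $\lambda \to 1$. In particular
$\mu(R_\sigma) \to 1/q$.

For $\sigma \neq \sigma'$, consider the product action on $\ZZ_q^2$. The
first two letters generate the affine group, which has two orbits, the
diagonal and its complement. The third letter sends some point of the
diagonal outside it. The product action is thus transitive, and
$\mu(R_\sigma \cap R_{\sigma'}) \to 1/q^2$. Consequently
\[
\chi^2 \bigl( \nu_k, \mu^{\otimes k} \bigr)
= \frac{1}{(q!)^2} \sum_{\sigma, \sigma'}
\biggl( \frac{\mu(R_\sigma \cap R_{\sigma'})}
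{\mu(R_\sigma) \, \mu(R_{\sigma'})} \biggr)^{k} - 1
\; \longrightarrow \; \frac{q^k - 1}{q!}
\leq \Bigl( \frac{e^2}{q} \Bigr)^{q/2}.
\]
The total variation distance is at most $\frac12 \sqrt{\chi^2}$, and there
are finitely many values of $k$.
\end{proof}

Take new letters $b_0, \dots, b_q$ and define a law $P_0$ as follows. With
probability $1 - 4\eps$, output $M(b_0)$. Otherwise draw a branch $i$
uniformly in $\{1, \dots, q\}$, draw $x \sim \mu$, and output
$M(b_i x b_i)$. Define $P_{i,\sigma}$ in the same way, except that in
branch $i$ the string $x$ is drawn from $\mu_\sigma$.

These laws come from weighted reversible automata. An ordinary branch has
one state and three loops. The modified branch has $q$ states and $3q$
inner transitions, and it is entered and left at its state $0$. There are
at most $8q$ transitions in all. By Lemma~\ref{lem:mirror}, we obtain
sources with at most $24q + 1 \leq s$ rules and substitutable languages,
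over a common dictionary of $q+5$ words.

Let $E_i$ be the event that
\[
\mu \bigl( \{ x : M(b_i x b_i) \in \widehat{L} \} \bigr) \geq 1/2 .
\]
If the learner succeeds on $P_0$, the proportion that it misses in a
branch is at most $1/4$ on average over the branches. At least half of
the events $E_i$ then occur. Hence there is an index $i$ for which $E_i$
has probability at least $9/20$ when the sample is drawn from $P_0$.

When the sample is drawn from $P_{i,\sigma}$, the event $E_i$ implies
that $\widehat{L} \not\subset L$, because $\mu(R_\sigma) < 1/2$. Its
probability is therefore at most $1/10$, for every $\sigma$.

The sequence of branches taken by the sample has the same law in all
these cases. Let $N_i$ be the number of sentences in branch $i$, whose
mean is $4\eps n/q$. Condition on this sequence, average over $\sigma$
and apply Lemma~\ref{lem:chi}. We get
\[
\frac{9}{20} - \frac{1}{10}
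\leq \frac{1}{10} + \PP(N_i > q/2)
\leq \frac{1}{10} + \frac{8 \eps n}{q^2}.
\]
Thus $n \geq q^2/(32\eps) \geq s^2/(80000\,\eps)$.
\end{proof}

\subsection{Links with learning with errors}

The usual way to make a probabilistic automaton hard to learn is to let
it compute a noisy linear form \cite{KMRRSS94}. Substitutability stands
in the way of this method. If a context tolerates several values of the
noise, the corresponding strings become congruent and the hidden
constraint disappears from the language. We avoid this by taking a
modulus with two prime factors, and writing the same noisy equation
modulo each of them in turn. Each of the two parts then determines the
noise exactly.

Let $m$ be the security parameter, let $p < p' \leq 4m$ be the two
smallest primes above $m$, and put $Q = pp'$. Let $\chi$ be the law of a
centred Gaussian variable with standard deviation $m^{2/3}$, rounded to
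the nearest integer and reduced modulo $Q$.

\begin{dfn}
An LWE sample with secret $t \in \ZZ_Q^m$ is a pair
$(a, \langle a, t \rangle + e) \in \ZZ_Q^{m+1}$, where $a$ is uniform and
$e \sim \chi$ is independent of $a$. The LWE assumption states that, for
a uniform secret, no randomized polynomial time algorithm distinguishes
polynomially many independent LWE samples from independent uniform
elements of $\ZZ_Q^{m+1}$ with non-negligible advantage.
\end{dfn}

This is the standard assumption of \cite{Regev09}, with a polynomial
modulus. By the reduction of \cite{PRS17}, which is valid for every
modulus, it holds unless the shortest independent vectors problem can be
approximated within a polynomial factor, on all lattices, in quantum
polynomial time.

\begin{prop}
\label{prop:lwe}
Consider the sources over $\{0, 1, \#\}$ that have at most $s$ rules, a
substitutable language $L$, and sentences of length at most $s$. Under
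the LWE assumption, for every constant $C$, no algorithm running in time
$s^C$ outputs for all of them, with probability at least $s^{-C}$, a
grammar or a circuit defining a language $\widehat{L}$ such that
\[
\widehat{L} \subset L \qquad \text{and} \qquad P(\widehat{L}) \geq s^{-C}.
\]
Moreover, these languages are not PAC learnable in polynomial time from
positive and negative examples.
\end{prop}

\begin{proof}
Put $N = m(m+1)$. Cut $x \in \{0,1\}^{2N}$ into $2(m+1)$ blocks of $m$
bits, read as integers. Reduce the first $m+1$ blocks modulo $p$ and the
others modulo $p'$. By the Chinese remainder theorem, these residues
define an element $y(x) = (a,b)$ of $\ZZ_Q^{m+1}$. Given the secret $t$,
define
\[
e(x) = b - \langle a, t \rangle \in \ZZ_Q, \qquad
I = \Bigl\{ -\frac{p-1}{2}, \dots, \frac{p-1}{2} \Bigr\}, \qquad
R_t = \{ x : e(x) \in I \}.
\]

\begin{lemma}
\label{lem:crt}
The language $L_t = M(R_t)$ is substitutable. It is the language of a
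source $P_t$ with $O(m^3)$ rules, under which the probability of $M(x)$
is proportional to $\chi(e(x))$.
\end{lemma}

\begin{proof}
There are coefficients $\alpha_i$, depending on $t$, such that
\[
e(x) = \sum_{i=1}^{N} \alpha_i x_i \pmod{p}, \qquad
e(x) = \sum_{i=N+1}^{2N} \alpha_i x_i \pmod{p'}.
\]
Build an automaton with layers numbered from $0$ to $2N$. Up to layer
$N$, the states of a layer are the elements of $\ZZ_p$. The automaton
starts from $0$ and adds $\alpha_i x_i$ when it reads $x_i$. At layer
$N$, identify each state with its representative in $I$. Since $p < p'$,
reduction modulo $p'$ maps $I$ injectively into $\ZZ_{p'}$. In the
remaining layers the states are the elements of $\ZZ_{p'}$, and the
automaton subtracts $\alpha_i x_i$. The final state is $0$ in the last
layer.

Each letter acts injectively, so that the automaton is reversible. It
accepts $x$ if and only if some element of $I$ is congruent to $e(x)$
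both modulo $p$ and modulo $p'$, that is, if and only if $x \in R_t$. It
has at most $4Np'$ transitions. Give the weight $\chi(e)$ to the
transitions that enter the state $e \in I$ of layer $N$, and the weight
$1$ to all the others. Lemma~\ref{lem:mirror} concludes.
\end{proof}

The \emph{lift} of $y \in \ZZ_Q^{m+1}$ is the sentence $M(x)$, where $x$
is drawn uniformly among the strings such that $y(x) = y$. It is sampled
block by block, without knowing $t$. The \emph{shift} of $(a,b)$ is
$(a, b + \lfloor Q/2 \rfloor)$.

\begin{lemma}
\label{lem:lift}
The law of the lift of an LWE sample with secret $t$ is within a
negligible total variation distance of $P_t$. The lift of its shift
belongs to $L_t$ with negligible probability.
\end{lemma}

\begin{proof}
The number of strings $x$ with a given image $y$ is $2^{2N} Q^{-m-1}$, up
to a factor $(1 \pm 4m2^{-m})^{2m+2}$. The lift of an LWE sample
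therefore takes the value $M(x)$ with probability $Q 2^{-2N} \chi(e(x))$,
up to a factor $1 \pm O(m^2 2^{-m})$. Moreover
$\chi(I) \geq 1 - e^{-\Omega(m^{2/3})}$, since $p > m$. This proves the
first statement. The second one holds because $I$ and
$I + \lfloor Q/2 \rfloor$ are disjoint in $\ZZ_Q$.
\end{proof}

Let $s = O(m^3)$ bound both the number of rules and the sentence length
$4N+1$. Assume that a learner as in the proposition exists, and put
$\gamma = s^{-C}$. Given samples that are either LWE or uniform, we run
the learner on their lifts for at most $s^C$ steps, and we answer
``uniform'' if it gives no valid output. Otherwise, we compute the
frequency of $\widehat{L}$ among the lifts of $\lceil m/\gamma^2 \rceil$
fresh samples, and among the lifts of as many fresh shifted samples. We
answer ``LWE'' if the first frequency exceeds the second by more than
$\gamma/2$.

If the samples are uniform, shifting does not change their law. By
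Hoeffding's inequality we then answer ``LWE'' with negligible
probability. If they are LWE samples, Lemma~\ref{lem:lift} shows that the
learner meets its guarantee with probability at least $\gamma$, up to a
negligible term. In that case the means of the two frequencies differ by
at least $\gamma$, up to a negligible term, and we answer ``LWE'' except
with negligible probability. The advantage is thus at least $\gamma/2$
for large $m$, contrary to the assumption.

For the last statement, toss a fair coin for each sample, and present
either its lift with a positive label or the lift of its shift with a
negative label. With LWE samples, the labels agree with $L_t$ except with
negligible probability, so that a polynomial time PAC learner predicts a
fresh label with probability at least $3/4$. With uniform samples, the
labels are independent of the examples and this probability is $1/2$.
This again contradicts the assumption.
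\end{proof}

Remark that Propositions~\ref{prop:lower} and \ref{prop:lwe} apply to the
reversible languages themselves, since a learner for $R$ gives a learner
for $M(R)$. Conversely, applying Proposition~\ref{prop:upper} to the
sentences $M(x)$ and returning $\{ x : M(x) \in L(H) \}$ gives a learner
for $R$. Our three results therefore also hold for reversible automata
sampled according to probabilities on their own transitions.

\subsection{Two hypotheses that cannot be dropped}

The sample size becomes exponential if we give up either substitutability
or the assumption that the sentences come from a small source. Both
facts follow from a standard observation on learning from positive
examples, in the line of \cite{Natarajan87}.

\begin{lemma}
\label{lem:hole}
Let $m \geq 3$. Consider strings $w_z$ and languages $L_z$, indexed by
$z \in \{0,1\}^m$, such that $w_{z'} \in L_z$ if and only if $z' \neq z$.
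Give a learner $n \leq 2^{m-1}$ independent strings, uniform in
$\{ w_{z'} : z' \neq z \}$, with target $L_z$. For some $z$, it succeeds
with accuracy $1/8$ with probability at most $1/2$.
\end{lemma}

\begin{proof}
Draw $z$ uniformly. Given the sample, $z$ is uniform among the indices
that were not observed, and there are at least $2^{m-1}$ of them. A
successful output omits at most $2^{m-3} + 1$ of the strings $w_{z'}$,
and $w_z$ must be one of those. This happens with probability at most
$(2^{m-3}+1)/2^{m-1} \leq 1/2$.
\end{proof}

For a first example, let $w_z = a_{1,z_1} \cdots a_{m,z_m}$, over a
dictionary of $2m$ words, and let $L_z = \{ w_{z'} : z' \neq z \}$. This
language has an unambiguous grammar with $O(m)$ rules. For each $i$, one
non-terminal derives the prefix of length $i$ of $w_z$, and another one
derives all the other prefixes of that length. Since the letters carry
their position, every occurrence of a string derived from a non-terminal
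is a constituent with that label, so that the grammar is NTS. Normalizing
unit weights makes the uniform law on $L_z$ a source. Thus some parameter
of the distribution is unavoidable for the class studied in
\cite{Clark06}, whereas none is needed for substitutable languages.

For a second example, take as letters the triples $(i, g_0, g_1)$, where
$1 \leq i \leq m$ and $g_0, g_1$ belong to the symmetric group
$\mathfrak{S}_5$. Let $\varphi_z$ be the morphism that sends this letter
to $g_{z_i}$, and let $L_z = \{ w \in D^+ : \varphi_z(w) = 1 \}$. Two
strings that share a context have the same image, so that $L_z$ is
substitutable. It has a grammar with $O(m)$ rules, whose non-terminals
are the elements of $\mathfrak{S}_5$.

By the theorem of \cite{Barrington89}, for every Boolean formula of depth
$\Delta$ with gates of fan-in two, there is a string $w$ of length at
most $4^\Delta$ such that $\varphi_z(w) \neq 1$ exactly when $z$
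satisfies the formula. Applying it to the formulas ``$z = z'$'' gives
strings $w_{z'}$ of length at most $4m^2$, as required by
Lemma~\ref{lem:hole}. Under arbitrary distributions, substitutable
languages with $s$ rules therefore require $2^{\Omega(s)}$ positive
examples.

\section{Extension to typed substitutability}

Let $h$ be a known morphism from $D^*$ to a finite monoid $\mathcal{M}$.
Following \cite{Kuriyama}, call $L$ $h$-substitutable when two non-empty
strings that share a context \emph{and} have the same image under $h$ are
congruent. This covers the $k,l$-substitutable languages of
\cite{Yoshinaka08}. For these, let $h$ record the first $k$ and the last
$l$ letters of a string, or the whole string when its length is less than
$k+l$.

\begin{prop}
Proposition~\ref{prop:upper} holds for $h$-substitutable languages, with
$s' = 2s|\mathcal{M}|^2$ in place of $s$ in \eqref{eq:theta}, in
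\eqref{eq:n} and in the size of the output.
\end{prop}

\begin{proof}
Split each non-terminal of the source according to the image under $h$ of
the string that it derives, and condition the rule probabilities
accordingly. Add a new start symbol, which carries the rules of all the
copies of $S$. We obtain a source with the same law and at most $s'$
rules.

Its grammar is \emph{typed}, in the following sense. The start symbol
appears on no right-hand side, and every other non-terminal $A$ has a
type $h_A \in \mathcal{M}$, with $h_A = h_B h_{B'}$ for a rule
$A \to BB'$ and $h_A = h(a)$ for a rule $A \to a$.

Declare admissible only typed candidates, and strengthen the certificates
as follows. The strings $u$ and $v$ must have the types of $B$ and $B'$.
If $A$ is not the start symbol, $w$ must have the type of $A$. If it is,
the context $c$ must be empty.

The proof of Lemma~\ref{lem:sound} then applies substitutability only to
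strings of the same type. For a rule of the start symbol, it concludes
directly from $x \equiv uv \in K$, or from $a \in K$. In the proof of
Lemma~\ref{lem:major}, the random strings have the required types, and a
rule of the start symbol can be used only at the root, where the context
is empty. The rest of the argument is unchanged.
\end{proof}

The two lower bounds hold for every $h$, since substitutable languages
are $h$-substitutable.

\section{Conclusion}

Random sentences carry enough information to learn a substitutable
language safely, however improbable each string and each context may be.
The optimal sample size is $s^2/\eps$, up to logarithmic factors that we
have not determined. Under a standard assumption, this information cannot
be extracted in polynomial time. The efficient identification results of
\cite{Angluin82,CE07,Yoshinaka08} therefore have no PAC counterpart
depending on the size of the grammar alone, and efficient learners need
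some hypothesis on the source, such as those of \cite{Clark06,SY16}.

The sources of Proposition~\ref{prop:lwe} give Gaussian weights to the
values of the noise. We do not know whether the same assumption implies
hardness when the sentences of a given length are all equally likely.

\end{document}
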